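\documentclass{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tight Bounds on Label Correcting Partitions for\\
Integrators at Clearance Below One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The generalized label correcting (GLC) method prunes its search tree with a
hypercube grid. We determine how much any other partition can save on
minimum-time problems for an integrator with a clock and finitely many inputs,
when the clearance is a small fraction of the distance between sibling states.
The partition may be tailored to everything except the obstacles, and ties may
be broken by any memoryless rule. Up to constants, it needs as many cells as
there are reachable states after the best rounding of the inputs. For
rationally independent inputs this is attained. Hypercubes turn out to be
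optimal within a constant factor for worst-case inputs, and we find the
optimal exponent for almost all inputs. For a double integrator with inputs in
$\{-1,0,1\}^d$, no partition saves more than a constant factor over storing
every state.
\end{abstract}

\section{Introduction}

A planner without a steering function has two standard ways to keep its search
tree small. The first is to choose the inputs so that many trajectories end in
exactly the same state, as in the algorithm of Donald et al.~\cite{DXCR} and in
state lattices~\cite{PKK}. The second is to divide the state space into cells
and discard trajectories that end in an occupied cell. This is the approach of
Barraquand and Latombe~\cite{BL} and of Hybrid $\rm A^*$~\cite{Dolgov}.

Paden and Frazzoli~\cite{PF} gave the second approach a deterministic guarantee.
For minimum-time problems with a bounded horizon and time step $1/R$, their
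Theorem~2 says that hypercubes with side of order $\eps/R$ suffice to match the
cost of every discretized solution with clearance $\eps$. The factor $1/R$
allows for an error at every step, and it is paid once per dimension. They leave
the design of better partitions to future work.

Later analyses give limits of other kinds. Deshpande and How~\cite{DH} show that
a tree covering a whole class of trajectories must be exponentially large, and
they give a pruning rule of polynomial size for flat systems. Moncton and
Frew~\cite{MF} show by example that pruning can crowd out all trajectories near
the optimal one. These results do not bound the size of a partition whose cells
have arbitrary shape, and we know of no earlier bound that does.

This paper proves such bounds, with matching constructions, for integrators
with a clock at clearance below one step. The partition and a memoryless rule
for breaking ties are fixed before the obstacles. The main result is that the
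two approaches above then coincide: up to constants, no partition does better
than rounding the inputs and merging trajectories whose rounded states agree.

Approximation schemes for dynamic programs make the same distinction, between
rounding the input and trimming the state space~\cite{Woe}. The closest
analogues of our argument are in streaming, where turnstile algorithms reduce to
quotients of a lattice~\cite{Ganguly,LNW}, and errors are accumulated to bound
the memory of deterministic counters~\cite{Wang}. Those results concern
automata. The cells of a partition do not form an automaton, because a label
retains its exact state and suffers no error unless a competing trajectory is
present. We use obstacles to supply the competitors.

Section~\ref{sec:model} describes the model and the main theorem.
Section~\ref{sec:examples} gives the resulting bounds and their limitations.
The proofs are in Section~\ref{sec:analysis}.

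\section{Partitions for GLC Methods}\label{sec:model}

\subsection{Problem Formulation}

The state is $x=(t,y)$, with $\dot t=1$ and $x(0)=0$. The clock $t$ can be read
as time among moving obstacles, or as the forward position of a vehicle with
constant forward speed. We consider the \emph{single integrator} $\dot y=u$,
with $y\in\mathbb{R}^d$, and the \emph{double integrator} $y=(q,v)$, $\dot q=v$,
$\dot v=u$. The inputs form a set $\Omega=\{u_1,\dots,u_k\}\subset[-1,1]^d$ with
$k\ge2$, and $\kappa$ is the least distance between two of them. Unmarked norms
are Euclidean.

A \emph{signal} is a word $w=w_1\cdots w_m$ over $\Omega$, each input being held
for time $1/R$. Its \emph{depth} is $m\le R$ and its cost is $m/R$. Its terminal
state is $(m/R,y(w))$, and $w|_i$ denotes its ancestor of depth $i$. An
\emph{environment} is a pair of open sets $X_{\rm free},X_{\rm goal}$. A signal
has \emph{clearance} $\eps$ if the open $\eps$-ball about each point of its
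trajectory lies in $X_{\rm free}$, and the ball about its terminal state also
lies in $X_{\rm goal}$.

\subsection{Search with an Arbitrary Partition}

For a minimum-time objective the cost threshold in~\cite{PF} is zero, and the
GLC method is a breadth-first search. The root is a label. The collision-free
children of the labels of depth $i$ are examined in some order. A child becomes
a \emph{label} if no label yet ends in its cell, and otherwise it is
\emph{lost}. The search returns a label of least depth in $X_{\rm goal}$.
(In~\cite{PF} the root does not occupy its cell, which amounts to giving it a
cell of its own.)

Cells may be arbitrary sets. The \emph{size} of a partition is the number of
cells containing the terminal state of some signal. A partition, together with
an order, is \emph{$\eps$-sound} if in every environment the search returns a
signal costing no more than any signal with clearance $\eps$. This is the
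guarantee of \cite[Theorem~2]{PF} over a horizon of $R$ steps. For the single
integrator, the hypercubes certified there have size $O(R^{d+1}\eps^{-d})$.

\paragraph{Assumptions.} Put $\rho=(1+\sqrt{2d})\,\eps$. All lower bounds below
assume the following.
\begin{enumerate}[label=\textbf{A-\arabic*},leftmargin=1cm]
\item The partition, and the order on the signals of each depth, do not depend
on $X_{\rm free}$. They may depend on the dynamics, $\Omega$, $R$ and $\eps$.
\item The order is \emph{memoryless}. If $a$ and $b$ are words of equal length
with different first inputs, then whether $pa$ precedes $pb$ depends on $p$ only
through its terminal state.
\item The clearance is below one step: $\rho\le\kappa/(10R)$.
\end{enumerate}

\begin{remark}
The lexicographic order produced by a first-in first-out queue is memoryless. So
is ordering by any score of the terminal state, such as distance to the center
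of the cell, with lexicographic ties. The lower bounds therefore apply to every
partition that is sound regardless of order, as the hypercubes of~\cite{PF} are.
\end{remark}

\subsection{Rounding the Inputs}

The \emph{count vector} $z\in\mathbb{N}^k$ of a signal records how often each
input is used. For the single integrator, $y=\pi z/R$, where
$\pi z=\sum_j z_ju_j$. Define
\[
S_R(\delta)=\min_{\|\tilde u_j-u_j\|\le\delta}\;
\#\Big\{\Big(\sum_j z_j,\ \sum_j z_j\tilde u_j\Big):\
z\in\mathbb{N}^k,\ \sum_j z_j\le R\Big\}.
\]
This is the least number of reachable states obtainable by moving each input by
at most $\delta$. Call $\Omega$ \emph{rationally independent} if the vectors
$(1,u_j)$ are linearly independent over $\mathbb{Q}$. The main result compares
every partition with $S_R$.

\begin{theorem}\label{thm:main}
There are $c_0,C_0>0$, depending only on $d$ and $k$, such that the following
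hold for the single integrator with $R\ge7k$.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item Under A-1 to A-3, every $\eps$-sound partition has size at least
$c_0S_R(C_0\eps)$.
\item If $\Omega$ is rationally independent, some partition of size
$S_R(\eps/3)$ is $\eps$-sound for every order.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

Assumptions A-1 to A-3 remain in force in the next three statements.

\paragraph{Nearly commensurable inputs:} When the inputs narrowly miss a
lattice, no partition improves on hypercubes by more than a constant factor.

\begin{corollary}\label{cor:worst}
For integers $d,s\ge1$ there is $c>0$ with the following property. If $R$ is
large and $R^{-s}\le\eps\le c/R$, then there is a set of $1+d(s+1)$ inputs,
depending on $\eps$, for which every $\eps$-sound partition for the single
integrator has size at least $cR^{d+1}\eps^{-d}$.
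\end{corollary}

\paragraph{Generic inputs:} Here a polynomial factor can be saved. The lower
bound also applies to the labels actually created, and hence to running time.

\begin{corollary}\label{cor:generic}
Fix $k\ge d+2$. For almost every $(u_1,\dots,u_k)$ there is $c>0$ such that,
uniformly in $0<\eps\le c/R$ as $R\to\infty$, the least size of an $\eps$-sound
partition for the single integrator is
\begin{equation}\label{eq:generic}
R^{d+1+o(1)}\,\min\{R,\ \eps^{-d/(k-1)}\}^{k-1-d}.
\end{equation}
Every $\eps$-sound partition creates at least this many labels in some
environment.
\end{corollary}

\paragraph{Acceleration limited point robot:} With $\Omega=\{-1,0,1\}^d$, the
double integrator reaches $\Theta(R^{3d+1})$ states on a lattice of the kind
used in~\cite{DXCR}. When $\eps$ is of order $1/R$, these states are covered by
$O(R^{2d+1})$ balls of radius $\eps$. Nevertheless, few cells can be saved by
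merging them.

\begin{theorem}\label{thm:double}
For each $d$ there is $c>0$ such that, for large $R$ and $\eps\le c/R$, every
$\eps$-sound partition for this double integrator has size at least
$cR^{3d+1}$. The partition into single states attains this order.
\end{theorem}

\subsection{Observations and Limitations}

Take the single integrator with $\eps$ of order $1/R$. Covering the reachable
states by $\eps$-balls takes $O(R^{d+1})$ balls, and the certified hypercubes
have size $O(R^{2d+1})$. The generic optimum is $R^{2d+1-d^2/(k-1)+o(1)}$. The
saving in the exponent thus vanishes as the number of inputs grows.

An assumption like A-3 cannot be omitted. Let $d=1$ and $\eps>1/R$. Write each
input as a convex combination of the two extreme inputs and round the cumulative
weights. This tracks any signal to within $1/R$ using extreme inputs only.
Giving each state reached by those inputs its own cell, and putting all other
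states in one cell, is then sound and has size $O(R^2)$. Our bounds concern the
guarantee at a given resolution and input set. They do not bound the work needed
to approximate the continuous optimum when these may be chosen freely.

\section{Analysis of Sound Partitions}\label{sec:analysis}

Section~\ref{sec:forks} shows that errors made at separate merges can be made to
add up in an actual run. Section~\ref{sec:single} deduces that most cells are no
larger than cosets of a lattice of approximate relations among the inputs, which
gives Theorem~\ref{thm:main}. The last two subsections treat the examples. In
the lower bound arguments, an $\eps$-sound partition satisfying A-1 to A-3 is
fixed. The letters $c,C$ denote positive constants depending only on $d$ and
$k$, unless stated otherwise.

\subsection{Confined Searches and Forks}\label{sec:forks}

A \emph{tree} is a set $\T$ of signals closed under taking ancestors. The search
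\emph{confined} to $\T$ ignores the environment and examines only children in
$\T$. A label $a$ of depth $i$ \emph{shadows} a signal $w$ if
$\|y(a)-y(w|_i)\|\le\rho$.

\begin{lemma}\label{lem:test}
Confine the search to $\T$, and let $w$ be any signal of depth $m<R$. Suppose
that $aw_{i+1}\in\T$ whenever $i<m$ and $a$ is a label of depth $i$ that shadows
$w$. Then some label of depth $m$ shadows $w$.
\end{lemma}
\begin{proof}
Suppose none does. Truncate $\T$ at depth $m$, extend $w$ arbitrarily to depth
$R$, and let $(t,y_w(t))$ be its trajectory. We build an environment in which
$w$ has clearance $\eps$ and the search fails.

Consider a label $a$ of depth $i\le m$ and an input $u$ with $au\notin\T$.
Either $a$ does not shadow $w$, or $u\ne w_{i+1}$. In the second case
$y-y_w(t)$ changes by at least $\kappa/R>2\rho$ along the arc from $a$ to $au$.
In both cases $\|y-y_w(t)\|>\rho$ on a subarc. Since
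$\|\dot y_w\|\le\sqrt{2d}$, every point of this subarc is farther than $\eps$
from the trajectory of $w$.

Distinct labels have distinct states, and arcs are polynomial in $t$. Two
different arcs leaving labels therefore meet in finitely many points. Choose a
point of the subarc that lies on no other such arc, and do this for every pair
$(a,u)$ as above.

Let $X_{\rm free}$ be the open cube with sides $(-2,2)$ minus the chosen points,
and let $X_{\rm goal}=\{t>1-1/R\}$. By A-3, $\eps<1/R$, so $w$ has clearance
$\eps$. By induction on depth, the search in this environment has the same
labels as the confined search. It has none beyond depth $m<R$, contradicting
soundness. \qed
\end{proof}

The deleted points can be enlarged to small closed balls without changing the
run. The lower bounds thus need only one goal and finitely many ball obstacles.

\begin{lemma}\label{lem:two}
Let $a\ne b$ be signals of depths $i\le i'<R$ that end in the same cell. Suppose
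that for each $j\le\min\{i,i'-1\}$, either $a|_j=b|_j$ or
$\|y(a|_j)-y(b|_j)\|>\rho$. Then $i=i'$ and $\|y(a)-y(b)\|\le\rho$.
\end{lemma}
\begin{proof}
Confine the search to $a$, $b$ and their ancestors. Some member is lost. Let $w$
be a lost member of least depth $m$. At smaller depths, only the ancestors of
$w$ shadow it. By Lemma~\ref{lem:test}, a label of depth $m$ shadows $w$. That
label lies on the other path, which the hypothesis permits only if $m=i=i'$.
\qed
\end{proof}

A \emph{fork} consists of a reachable base state and two words of a common
length $\ell$, called its \emph{branches}, with these properties:
\begin{itemize}
\item Their first inputs differ.
\item From the base state, their states after $j$ steps are at least $\kappa/R$
apart for $0<j<\ell$.
\item They end in the same cell and, for the double integrator, with the same
velocity.
\end{itemize}
By A-2, one branch comes first in the order however the base is reached. Call it
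the \emph{winner} and the other the \emph{loser}. The \emph{drift} $\gamma$ is
the final $y$ of the loser minus that of the winner. Replacing a winner by its
loser inside a signal translates all later states by $\gamma$.

\begin{lemma}\label{lem:drift}
Suppose a signal $p$ of depth less than $R$ traverses the winners of several
forks, from their base states, during non-overlapping intervals of time. Then
their drifts satisfy $\sum_j\|\gamma_j\|\le2d\rho$.
\end{lemma}
\begin{proof}
It suffices to show that $\|\sum_{j\in J}\gamma_j\|\le\rho$ for every set $J$ of
these forks. Indeed, the drifts lie in a fixed $d$-dimensional coordinate
subspace, and we can choose $J$ according to the sign of each coordinate.

Suppose $J$ violates this bound. Discarding its later forks if necessary, assume
that all proper initial partial sums have norm at most $\rho$. Truncate $p$ at
the end of the last fork of $J$, and ignore forks outside $J$. Confine the
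search to the tree $\T$ formed by the path $p$ with the losers attached at their
bases.

Let $a$ be a lost member of least depth among those that are not ends of losers.
If there is none, let $a=p$. Form $w$ from $a$ by replacing each winner that $a$
traverses completely by its loser. We check the hypothesis of
Lemma~\ref{lem:test} at each depth less than that of $a$.

At a depth not strictly inside a fork, the only label is on $p$, since the end
of a loser is examined after the end of its winner. The child of this label that
follows $w$ is in $\T$. Strictly inside a fork there is one label on each
branch. The one on the branch followed by $w$ has its corresponding child in
$\T$, and its state differs from that of $w$ by a proper initial partial sum.
The other is therefore at distance at least $\kappa/R-\rho>\rho$ and does not
shadow $w$.

Hence some label at the depth of $a$ shadows $w$. There are three cases.
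\begin{itemize}
\item If $a$ is lost strictly inside a fork, the only possible label is on the
other branch, and it is too far away as just shown.
\item If $a$ is lost elsewhere, there is no label at its depth. When $a$ ends a
winner, this is because the end of the loser lies in the same occupied cell.
\item If $a=p$ is not lost, it is the only label at its depth, and
$\|y(w)-y(p)\|=\|\sum_{j\in J}\gamma_j\|>\rho$.
\end{itemize}
Each case is a contradiction. \qed
\end{proof}

Forks will be selected by the following form of Vitali's covering argument.

\begin{lemma}\label{lem:cover}
Let each member $e$ of a finite set $E\subset\mathbb{Z}$ have a radius
$r_e\ge1$. There is $E'\subset E$ such that the intervals $[e-r_e,e+r_e]$,
$e\in E'$, are disjoint and $|E|\le5\sum_{e\in E'}r_e$.
\end{lemma}
\begin{proof}
Choose disjoint intervals greedily by decreasing radius. Every member of $E$ is
within $2r_e$ of some chosen $e$, and $4r_e+1\le5r_e$. \qed
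\end{proof}

\subsection{Cells of the Single Integrator}\label{sec:single}

We speak of the depth and cell of a count vector in the obvious sense. Write
$e_j$ for the unit vectors of $\mathbb{R}^k$ and $\one$ for their sum.
Inequalities and minima of vectors are entrywise. Number the inputs so that
$u_1$ and $u_2$ are farthest apart.

\begin{lemma}\label{lem:local}
Let $z\ne z'$ be count vectors in the same cell, with depths less than $R$ and
all entries at least $2$. Then they have the same depth and
$\|\pi(z-z')\|\le\rho R$. They are the ends of a fork based at
$\min(z,z')-e_1-e_2$.
\end{lemma}
\begin{proof}
We first build separated branches to any two distinct vectors $z,z'\ge\one$ of
equal depth. Let $D=u_1-u_2$. Over $\Omega$, the function $\langle D,u\rangle$
is greatest at $u_1$ and least at $u_2$. By symmetry assume
$\langle D,\pi(z-z')\rangle\ge0$. Starting at $\min(z,z')-e_1-e_2$, reach $z$ by
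using the required inputs in nonincreasing order of $\langle D,u\rangle$, from
$u_1$ to $u_2$. Reach $z'$ in nondecreasing order, from $u_2$ to $u_1$.

Let $\ell$ be the common length, and let $\phi(j)/R$ be the inner product of $D$
with the difference of the two states after $j$ steps. Then $\phi$ is concave,
$\phi(1)=\|D\|^2$, and $\phi(\ell-1)=\phi(\ell)+\|D\|^2\ge\|D\|^2$. The branches
are therefore at least $\|D\|/R\ge\kappa/R$ apart for $0<j<\ell$. With
Lemma~\ref{lem:two}, this proves all claims when the depths are equal.

Suppose instead that $z$ and $z'$ have depths $i<i'$. Choose $z^+$ of depth
$i+1$ with $2\cdot\one\le z^+\le z'$. One of $z^+-e_1$ and $z^+-e_2$, call it
$z''$, satisfies $\|\pi(z''-z)\|\ge\kappa/2>\rho R$. Build separated branches to
$z$ and $z''$, and extend the second to $z'$. This contradicts
Lemma~\ref{lem:two}. \qed
\end{proof}

Let $B=\lfloor R/(7k)\rfloor$, so that $R\le14kB$, and let
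$Z=\{3B+1,\dots,4B\}^k$. Given $A>0$, call $z\in Z$ \emph{exposed} if there are
an integer $1\le\lambda\le B$ and count vectors $z',z''$ in a common cell such
that
\begin{equation}\label{eq:exposed}
\|z'-z\|_\infty\le\lambda,\qquad\|z''-z\|_\infty\le\lambda,\qquad
\|\pi(z'-z'')\|\ge A\rho\lambda .
\end{equation}

\begin{lemma}\label{lem:exposed}
At most a fraction $280dk^2/A$ of $Z$ is exposed.
\end{lemma}
\begin{proof}
Fix a line $\{z_0+j\one:j\in\mathbb{Z}\}$. For an exposed point $z$ on it,
Lemma~\ref{lem:local} gives a fork ending at $z'$ and $z''$, with drift of norm
at least $A\rho\lambda/R$. Its base is at least $z-2\lambda\one$ and its ends
are at most $z+2\lambda\one$. A signal can therefore leave the line at
$z-2\lambda\one$, traverse the winner, and rejoin the line at $z+2\lambda\one$.

Apply Lemma~\ref{lem:cover} to the exposed points of the line, with radii
$2\lambda$. The selected detours do not overlap, and their count vectors have
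entries between $B$ and $6B$. One signal of depth at most $6kB<R$ traverses them
all. Lemma~\ref{lem:drift} gives $\sum\lambda\le2dR/A$ over the selected points,
so the line has at most $20dR/A$ exposed points. At most $kB^{k-1}$ such lines
meet $Z$, and $R\le14kB$. \qed
\end{proof}

Within a cell, $\pi$ is small on all differences of unexposed points. The next
two lemmas turn a large set of this kind into a good rounding of the inputs.

\begin{lemma}\label{lem:geometry}
Every nonempty finite $T\subset\mathbb{R}^k$ of diameter less than $R$ has
linearly independent differences $v_1,\dots,v_m\in T-T$, $m\ge0$, such that
\[
|T|\le C\prod_{j=1}^m\frac{R}{\|v_j\|}
\quad\text{and}\quad
\sum_j|\alpha_j|\,\|v_j\|\le3^k\Big\|\sum_j\alpha_jv_j\Big\|
\quad\text{for all }\alpha\in\mathbb{R}^m .
\]
\end{lemma}
\begin{proof}
Put $V_0=\{0\}$. While possible, let $v_j$ be a shortest nonzero $v\in T-T$ with
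$\mathrm{dist}(v,V_{j-1})\ge\|v\|/2$, and put $V_j=V_{j-1}+\mathbb{R}v_j$. This
stops after $m\le k$ choices. Set $L_j=\|v_j\|$ and $L_{m+1}=R$. These numbers
are nondecreasing.

In a subset of $T$ of diameter less than $L_{j+1}$, orthogonal projection to
$V_j$ shrinks no difference by more than a factor of two. Covering the
projection by sets of diameter less than $L_j/2$ divides the subset into at most
$C(L_{j+1}/L_j)^j$ pieces of diameter less than $L_j$. A piece of diameter less
than $L_1$ has at most one point. Hence
\[
|T|\le C\prod_{j=1}^m(L_{j+1}/L_j)^j=C\prod_{j=1}^mR/L_j .
\]
For $v=\sum_j\alpha_jv_j$, the choice of $v_m$ gives $|\alpha_m|L_m\le2\|v\|$,
and so $\|v-\alpha_mv_m\|\le3\|v\|$. Repeating this for $m-1,\dots,1$ gives the
second inequality. \qed
\end{proof}

Let $H\subset\mathbb{R}^k$ be the hyperplane of vectors whose entries sum to
zero.

\begin{lemma}\label{lem:round}
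Let $v_1,\dots,v_m\in H\cap\mathbb{Z}^k$ be linearly independent, and suppose
that $\|\pi v\|\le\delta\|v\|$ on their span $V$. Then
$S_R(\delta)\le CR^k\prod_j\min\{1,\|v_j\|/R\}$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection to $V$, and put
$\tilde u_j=u_j-\pi Pe_j$. Each input moves by at most $\delta$, and the depth
and rounded state are constant on cosets of $V$. A coset containing a count
vector $z$ of depth at most $R$ contains the integer points
$z+\sum_j\alpha_jv_j$ with $\alpha_j\in\mathbb{Z}$ and
$0\le\alpha_j\le R/\|v_j\|$. There are at least $\prod_j\max\{1,R/\|v_j\|\}$ of
these, all in $[-kR,(k+1)R]^k$. Distinct cosets are disjoint, which bounds their
number. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(i) Take $A=560dk^2$, so that at least $B^k/2$ points of $Z$ are unexposed. Let
$T\ne\emptyset$ be the set of unexposed points in one cell. By
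Lemma~\ref{lem:local}, $T-T\subset H$. Since \eqref{eq:exposed} fails with
$z''=z$ and $\lambda=\|z'-z\|_\infty$, we have $\|\pi v\|\le A\rho\|v\|$ for
every $v\in T-T$.

Choose $v_1,\dots,v_m$ by Lemma~\ref{lem:geometry}. On their span,
$\|\pi v\|\le3^kA\rho\|v\|$. Define $C_0$ by $C_0\eps=3^kA\rho$.
Lemmas~\ref{lem:geometry} and~\ref{lem:round} give
$|T|\le CR^k/S_R(C_0\eps)$. As $B\ge R/(14k)$, the unexposed points occupy at
least $c_0S_R(C_0\eps)$ cells.

(ii) Choose inputs $\tilde u_j$ attaining $S_R(\eps/3)$. By rational
independence, a reachable state determines its count vector $z$. Put two
reachable states in the same cell when they have the same depth and the same
rounded state $\sum_jz_j\tilde u_j/R$. Put all unreachable states in one further
cell. Each reachable state is within $\eps/3$ of its rounded state.

Let $w$ have clearance $\eps$ and depth $m$. We claim that, unless the search
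has already returned, the cell of $w|_i$ receives a label $a$ of depth $i$ for
each $i\le m$. This holds for the root. Given such a label with $i<m$, the arc
from $a$ to $aw_{i+1}$ stays within $2\eps/3$ of the trajectory of $w$. It is
thus collision-free, and it ends in the cell of $w|_{i+1}$, which proves the
claim. The label obtained at depth $m$ lies in $X_{\rm goal}$. \qed
\end{proof}

\subsection{Worst-Case and Generic Inputs}

\begin{proof}[of Corollary~\ref{cor:worst}]
Let $f_1,\dots,f_d$ be the standard basis of $\mathbb{R}^d$. Put $b=1/(s+2)$ and
$\theta=(K\eps)^{-1/s}$, where $K=K(d,s)\ge1$ is chosen below. In the stated
range, $2\le\theta\le R$. Use the inputs
\[
u_*=0,\qquad u_{0j}=bf_j,\qquad u_{ij}=b(i+1+\theta^{-i})f_j
\qquad(1\le i\le s,\ 1\le j\le d).
\]
Here $\kappa\ge b/2$, so A-3 holds for small $c$. The combinations $u_{0j}-u_*$
and $u_{ij}-(i+1)u_{0j}+iu_*$ define vectors $v_{ij}\in H\cap\mathbb{Z}^k$ with
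$\pi v_{ij}=b\theta^{-i}f_j$ for $0\le i\le s$.

Let $\tilde\pi$ be obtained from $\pi$ by moving each input by at most
$C_0\eps$. For large $K$,
\[
\|\tilde\pi v_{ij}-b\theta^{-i}f_j\|\le(2s+2)C_0\eps\le b\theta^{-s}/(4d).
\]
Consider integers $\alpha_{ij}$, not all zero, with
$|\alpha_{ij}|\le\theta/(20d)$ for $i\ge1$. Let $i$ be the least index with a
nonzero coefficient. In $\sum\alpha_{ij}\tilde\pi v_{ij}$, the terms with this
index have a sum of norm at least $\frac34b\theta^{-i}$. The terms with larger
index contribute at most $\frac18b\theta^{-i}$. The sum is therefore nonzero.

For each depth in $[R/2,R]$, take a count vector with all entries at least
$\lfloor R/(2k)\rfloor$. Add to it the integer combinations
$\sum\alpha_{ij}v_{ij}$ with $0\le\alpha_{0j}\le c'R$ and
$0\le\alpha_{ij}\le c'\theta$ for $i\ge1$. For small $c'=c'(d,s)$, the results
are count vectors with distinct images under $\tilde\pi$. Thus
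\[
S_R(C_0\eps)\ge\tfrac R2\,(c'R)^d(c'\theta)^{sd},
\]
which is of order $R^{d+1}\eps^{-d}$. Apply Theorem~\ref{thm:main}(i). \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:generic}]
Put $r=k-1-d$ and fix a rational $\mu>(k-1)/d$. For nonzero
$v\in H\cap\mathbb{Z}^k$, the input tuples with $\|\pi v\|\le\|v\|^{1-\mu}$ have
measure $O(\|v\|^{-d\mu})$. This is summable over $v$. By the Borel--Cantelli
lemma, almost every tuple satisfies
\begin{equation}\label{eq:dioph}
\|\pi v\|\ge c\|v\|^{1-\mu}\qquad\text{for all nonzero }v\in H\cap\mathbb{Z}^k .
\end{equation}
In this proof constants may depend on $\Omega$ and $\mu$. By \eqref{eq:dioph},
$\Omega$ is rationally independent. We may also assume that $u_1,\dots,u_{d+1}$
are affinely independent.

\emph{Upper bound.} Give $H$ the norm $N(v)=\max\{\|v\|,\|\pi v\|/\eps\}$. Its
unit ball has volume at least $c\eps^d$. Minkowski's second
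theorem~\cite{Cassels} says that the product of the successive minima of a
lattice of rank $k-1$ is at most $2^{k-1}$ times its covolume divided by this
volume. By \eqref{eq:dioph}, the first minimum of $H\cap\mathbb{Z}^k$ is at
least $c\eps^{-1/\mu}$. The last is therefore at most $C\eps^{-d+(k-2)/\mu}$.
Consequently every point of $H$ is within $N$-distance
$\Lambda=C'\eps^{-d+(k-2)/\mu}$ of the lattice.

Let $f_1,\dots,f_r$ be an orthonormal basis of $H\cap\ker\pi$. Choose a lattice
point $v_j$ within $N$-distance $\Lambda$ of $4\sqrt r\Lambda f_j$. For
$v=\sum_j\alpha_jv_j$ we have $\|v\|\ge3\Lambda\|\alpha\|_1$ and
$\|\pi v\|\le\eps\Lambda\|\alpha\|_1$. Lemma~\ref{lem:round} and
Theorem~\ref{thm:main}(ii) give a sound partition of size at most
$CR^{d+1}\min\{R,\Lambda\}^r$.

\emph{Lower bound.} We construct a large tree whose members end in distinct
cells. Let $\mathcal C$ be the set of count vectors supported on the first $d+1$
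inputs. Distinct members of $\mathcal C$ of equal depth have images under $\pi$
at least some $\beta>0$ apart. Restrict $\eps$ so that $\rho R<\beta$. Set
\[
A=560\cdot8^kdk^2,\qquad K=\lceil 1+2k\sqrt d/\beta\rceil,\qquad
L=\lfloor c'\min\{R,\eps^{-1/\mu}\}\rfloor .
\]
For small $c'$ and large $R$, we have $1\le L\le B/(4K)$. Moreover, by
\eqref{eq:dioph}, $\|\pi v\|\ge A\rho L$ for all nonzero
$v\in H\cap\mathbb{Z}^k$ with $\|v\|_\infty\le L$. By Lemma~\ref{lem:local}, if
$z\in Z$ is unexposed, then the points of the box $z+\{0,\dots,L\}^k$ lie in
distinct cells.

Let $h=\lfloor B/(4KL)\rfloor$, and choose an integer vector $z_0$ uniformly in
$(3B,3B+B/4]^k$. Consider the \emph{corners}
\[
z_0+KLg+jL\one,\qquad g\in\mathcal C\text{ of depth }h,\quad 0\le j\le B/(4L).
\]
There are at least $c(R/L)^{d+1}$ of them, and all lie in $Z$. By
Lemma~\ref{lem:exposed}, each is exposed with probability at most $1/2$. Fix
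$z_0$ so that at least half are unexposed. Form a set $\mathcal N$ of count
vectors from:
\begin{itemize}
\item one path from $0$ to $z_0$;
\item all $z_0+g$ with $g\in\mathcal C$ of depth at most $KLh$;
\item the box $z+\{0,\dots,L\}^k$ at each unexposed corner $z$;
\item one path from $z$ to $z+L\one$ at each exposed corner $z$.
\end{itemize}

A point of the first path shares a cell with no other member, by
Lemma~\ref{lem:two} applied to a signal and its ancestor. By
Lemma~\ref{lem:local}, two other members in one cell must have equal depth and
images under $\pi$ within $\rho R<\beta$. This is impossible within the second
part. Members of equal depth in the last two parts that come from different $g$
have images at least $\beta KL-2k\sqrt d\,L\ge\beta$ apart. Distinct members of
equal depth that come from the same $g$ lie in one box with an unexposed corner.
Hence all members of $\mathcal N$ lie in distinct cells.

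Each nonzero member has a predecessor in $\mathcal N$. Choosing one for each
gives a tree in which no signal is lost. Block all other arcs leaving this tree
as in Lemma~\ref{lem:test}, and use the same goal. The search then creates
$|\mathcal N|\ge c(R/L)^{d+1}L^k=cR^{d+1}L^r$ labels. Letting $\mu$ decrease to
$(k-1)/d$ in both bounds gives \eqref{eq:generic}. \qed
\end{proof}

\subsection{Cells of the Double Integrator}

\begin{proof}[of Theorem~\ref{thm:double}]
A signal $w$ of depth $i$ ends at $v=V/R$ and $q=(Q+V/2)/R^2$, where
$V=\sum_jw_j$ and $Q=\sum_j(i-j)w_j$. Identify its state with $(i,Q,V)$. There
are $O(R^{3d+1})$ such states, and the partition into single states is sound.

Let $Z^+$ consist of the integer triples with $R/4\le i<R$ and
$i\equiv1\pmod4$, whose entries of $V$ are odd and entries of $Q$ are even, and
which satisfy $\|V\|_\infty\le R/1000$ and $\|Q\|_\infty\le R^2/500$. For large
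$R$, each member is reached by two kinds of signal:
\begin{enumerate}[label=(\alph*),leftmargin=0.9cm]
\item one with all inputs in $\{-1,1\}^d$;
\item one whose first and last inputs are zero and whose other inputs are in
$\{-1,1\}^d$.
\end{enumerate}
To see this, work in one coordinate. The weights $i-j$ of the nonzero inputs are
$m$ consecutive integers with even mean $\nu=(i-1)/2$, where $m=i$ or $m=i-2$.
We must give a positive sign to $p=(m+V)/2$ weights whose sum is the integer
$(Q+m\nu)/2$. The sums of $p$ weights fill the integer interval with center
$p\nu$ and radius $p(m-p)/2$. The requirement is thus
$|Q-V\nu|\le(m^2-V^2)/4$, which holds on $Z^+$.

Suppose two members of $Z^+$, of depths $i\le i'$, share a cell. Reach the first
by (a) and the second by (b). At each depth $1\le j\le\min\{i,i'-1\}$ the
entries of $V$ have opposite parities, so the states are at least $1/R>\rho$
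apart. By Lemma~\ref{lem:two}, the members have equal depth and are within
$\rho$ of each other. They therefore have the form $(i,Q,V)$ and $(i,Q+J,V)$,
with $0<\|J\|\le\rho R^2\le R/10$.

Put $\ell=\|J\|_\infty+1$ and define a word $a_J$ of length $\ell$. In each
coordinate $j$ with $J_j\ne0$, it applies $\mathrm{sgn}\,J_j$ at step $1$ and
$-\mathrm{sgn}\,J_j$ at step $|J_j|+1$. All its other entries are zero. Compared
with the zero word, $a_J$ adds $J$ to $Q$ and leaves the final velocity
unchanged. After each of the steps $1,\dots,\ell-1$, the two velocities differ
by at least $1/R$.

Let $Z^-$ consist of the members of $Z^+$ with $R/2\le i\le3R/4$ and
$\|Q\|_\infty\le R^2/1000$. Then $|Z^-|\ge cR^{3d+1}$. The zero-input trajectory
through a point of $Z^-$, followed backward, meets $Z^+$ at its least depth,
which is below $R/4+4$. So there are $O(R^{3d})$ such trajectories, and a signal
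can follow each of them from that depth on.

Fix one of these trajectories. For each of its points $(i,Q,V)\in Z^-$ that
shares a cell with another member of $Z^+$, the zero word and $a_J$ form a fork
based on the trajectory at depth $i-\ell$. Its drift has norm
$\|J\|/R^2\ge\ell/(2R^2)$. If $a_J$ wins, following it with $a_{-J}$ rejoins the
trajectory at depth $i+\ell<R$. Lemma~\ref{lem:cover} with radii $\ell$,
followed by Lemma~\ref{lem:drift}, bounds the number of such points by
$20d\rho R^2$.

In total, $O(\rho R^{3d+2})$ points of $Z^-$ share a cell with another member of
$Z^+$. For $\eps\le c/R$ with $c$ small, this is at most $|Z^-|/2$. The
remaining points lie in distinct cells. \qed
\end{proof}

\section{Conclusion}

For the single integrator with a clock and rationally independent inputs, under
A-1 to A-3, the best partition for the GLC method is obtained up to constants by
rounding the inputs. In the same setting, the hypercube bound of Paden and
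Frazzoli is tight for worst-case inputs, and the lattice of the double
integrator can be compressed by at most a constant factor.

The proofs use one label per cell, memoryless ties, and a clearance too small
for two siblings to follow the same trajectory. Tight bounds at larger
clearance, and for partitions adapted to the obstacles, remain to be found.

\end{document}
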